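# Onset of the quenched complexity for Generalized Lotka–Volterra equations with correlated interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the uninvadable equilibria of the Generalized Lotka–Volterra equations for $S$ species, just above the transition at variability $\sigma_c$. The couplings are Gaussian and all-to-all, with positive mean and any correlation $\gamma\in(-1,1)$ between reciprocal entries. Put $\epsilon=\sigma/\sigma_c-1$. We prove that the typical number of equilibria is $\exp\{S[(1-\gamma^2)\epsilon^2/8+o(\epsilon^2)]\}$, where $S\to\infty$ before $\epsilon\downarrow0$. The annealed complexity is larger at the same order. This refutes the expectation, drawn from replicas, that for $\gamma\ne0$ a total complexity that is not annealed must have a different exponent. For small fixed $\epsilon$ we also obtain the exact quenched complexity at the cavity diversity, and show that every uninvadable equilibrium has this diversity up to $o(\epsilon)$.

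## 1. Introduction

Large systems with random non-reciprocal interactions often have one equilibrium at weak disorder and exponentially many at strong disorder. The exponential rate is called the complexity, and the way it vanishes characterizes the transition between the two regimes. The Kac–Rice formula gives the rate of the *mean* number of equilibria, the annealed complexity [4,5]. Since rare samples can dominate the mean, the relevant quantity is the rate of the *typical* number, the quenched complexity.

For the Generalized Lotka–Volterra equations, Ros, Roy, Biroli and Bunin computed the quenched complexity with replicas [1]; see also [2]. For uncorrelated couplings, $\gamma=0$, they found a quadratic onset. They also observed that the quenched and annealed curves meet at the diversity predicted by the cavity method [3], although the equilibria at that diversity are exponentially outnumbered. For $\gamma\neq0$ they argued for an alternative: near the transition, either the total complexity is annealed or its onset is not quadratic [1, Section 6.2].

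Replica computations have since been extended to correlated couplings and invadable equilibria [6], and to other non-gradient models [7]. Rigorous results on typical numbers are available for rotationally invariant models in which the mean is typical [8,9]. For Lotka–Volterra systems, the cavity solution was justified in [10,11] for $\sigma<[2(1+\gamma)]^{-1/2}$, which is below the transition.

The matching point suggests a question. Does the cavity solution, continued past its instability, determine the *total* number of equilibria? We show that it does, to leading order at the transition, for every $\gamma\in(-1,1)$ and positive mean interaction. The total quenched complexity is asymptotic to
$$\frac{1-\gamma^2}{8}\Big(\frac{\sigma}{\sigma_c}-1\Big)^2,$$
and it is smaller than the annealed one. Neither side of the alternative holds.

The proof freezes the reciprocal part of the couplings. The equilibria then become the solutions of $g=Gu(g)$, where $G$ has independent entries and $u$ is a Lipschitz map to the sphere. A weighted count of these solutions turns out to be close to a positive, smooth function of $G$, which is rarely small. We borrow the second moment method [8], planting [12], Gaussian comparison around a stationary point and on the positive cone [13,14], and local likelihood expansions [15].

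Section 2 defines the model and states the results. Section 3 contains the reduction and Section 4 the second moment argument. The theorems are proved in Section 5 and discussed in Section 6. Three estimates are deferred to the appendices.

## 2. The model and the onset of multiple equilibria

The abundances $N_i\ge0$, $i=1,\dots,S$, obey
$$\dot N_i=N_iF_i,\qquad F_i=\kappa-N_i-\frac{\mu}{S}\sum_jN_j+\sigma(WN)_i ,$$
where $W$ is centred Gaussian with $\mathbb E\,W_{ij}W_{kl}=(\delta_{ik}\delta_{jl}+\gamma\delta_{il}\delta_{jk})/S$. Throughout, $\gamma\in(-1,1)$, $\mu>0$ and $\kappa>0$ are fixed.

### 2.1. Equilibria and the cavity solution

An *uninvadable equilibrium* is a vector $N\geq0$ with $F_i=0$ where $N_i>0$ and $F_i<0$ elsewhere. Its diversity $\phi$ is the fraction of positive entries. Set
$$\sigma_c=\frac{\sqrt2}{1+\gamma},\qquad \epsilon=\frac{\sigma}{\sigma_c}-1,\qquad \phi_{\rm May}=\frac1{\sigma^2(1+\gamma)^2}.$$

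Let $\nu_0$ be the standard Gaussian law and $w_k(x)=\int_x^\infty(\xi-x)^k\,d\nu_0(\xi)$. For small $\epsilon$, the cavity equation $\sigma(w_2+\gamma w_0)=\sqrt{w_2}$ has a unique solution $x_*$ near $0$. Define
$$\phi_{\rm cav}=w_0(x_*),\qquad \beta=w_2(x_*)^{-1/2},\qquad r=\beta\phi_{\rm cav},\qquad \chi=\beta^2\phi_{\rm cav},$$
so that $\sigma^{-1}=\beta^{-1}+\gamma r$. Finally put
$$\Sigma_{\rm cav}=\frac{\phi_{\rm cav}}2\left[\log\chi-\frac{(\chi-1)(1+\gamma\chi)}{(1+\gamma)\chi}\right].\tag{1}$$
Expanding $w_0$ and $w_2$ at $0$ gives
$$\chi=1+(1+\gamma)\epsilon+O(\epsilon^2),\quad \phi_{\rm cav}-\phi_{\rm May}=\frac{1-\gamma}2\epsilon+O(\epsilon^2),\quad \Sigma_{\rm cav}=\frac{1-\gamma^2}8\epsilon^2+O(\epsilon^3).\tag{2}$$

### 2.2. Counting equilibria: the results

Let $\mathcal N_S$ be the number of uninvadable equilibria, and $\mathcal N_S(\eta)$ the number with $|\phi-\phi_{\rm cav}|\le\eta$. We write w.h.p. for "with probability tending to one as $S\to\infty$".

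**Theorem 1 (the cavity point).** *There is $\epsilon_0>0$ such that the following holds for $0<\epsilon<\epsilon_0$. For every $\delta>0$ and all small enough $\eta>0$,*
$$|S^{-1}\log\mathcal N_S(\eta)-\Sigma_{\rm cav}|\le\delta\quad\text{w.h.p.},$$
*and $|S^{-1}\log\mathbb E\mathcal N_S(\eta)-\Sigma_{\rm cav}|\le\delta$ for large $S$.*

**Theorem 2 (the transition).** *For every $\delta>0$ there is $\epsilon_0>0$ such that, for $0<\epsilon<\epsilon_0$, w.h.p.*
$$\Big|\frac1S\log\mathcal N_S-\frac{1-\gamma^2}{8}\epsilon^2\Big|\le\delta\epsilon^2$$
*and every uninvadable equilibrium has $|\phi-\phi_{\rm cav}|\le\delta\epsilon$. On the other hand, there is $c>0$ such that for all small $\epsilon>0$,*
$$\liminf_{S\to\infty}\frac1S\log\mathbb E\mathcal N_S\ge\Big(\frac{1-\gamma^2}{8}+c\Big)\epsilon^2 .$$

Since $\mathcal N_S\le2^S$ almost surely, the estimates in probability carry over to $S^{-1}\mathbb E\log\max(1,\mathcal N_S)$.

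Below, $c$ and $C$ are positive constants independent of $S$ and of the small parameter $\epsilon$, unless stated otherwise. The symbols $o(1)$ and $o(S)$ refer to $S\to\infty$ at fixed $\epsilon$.

## 3. Getting the typical number: Kac–Rice at fixed reciprocal couplings

We use $\langle a,b\rangle=S^{-1}\sum_ia_ib_i$ and $\|a\|^2=\langle a,a\rangle$ for vectors, and the operator norm for matrices. The empirical law of the entries of $\xi$ is $\nu_\xi$, and $\mathcal W_2$ is the Wasserstein distance. Decompose
$$W=B+\tau G,\qquad \tau^2=1-|\gamma|.$$
Here $G$ has independent $N(0,1/S)$ entries, and $B=\sqrt{|\gamma|/2}\,(G_1\pm G_1^T)$, with $G_1$ an independent copy of $G$ and $\pm$ the sign of $\gamma$. Put $A=\sigma^{-1}-B$.

### 3.1. Cavity coordinates and the Kac–Rice formula

For $\xi\in\mathbb R^S$ let $x=x(\xi)$ be the unique number with $\beta\|(\xi-x\mathbf 1)_+\|=1$. Set
$$z=\xi-x\mathbf 1,\qquad v=\beta z_+,\qquad f=z_-,\qquad \bar v=\langle v,\mathbf 1\rangle,$$
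where $z_-=\max(-z,0)$. Let $I$ be the support of $v$ and $\phi=|I|/S$. Since $\langle v,z'\rangle\le\beta^{-1}=\langle v,z\rangle$, we have $(x-x')\bar v\le\|\xi-\xi'\|$. So $x$ and $v$ are Lipschitz on $\{\bar v\ge1/2\}$.

Call $\xi$ a *solution* if
$$\xi=(W-\gamma r)\,v(\xi),\tag{3}$$
that is, $Wv-v/\sigma-x\mathbf 1=-f$. Through $N=\kappa v/(\mu\bar v-\sigma x)$, uninvadable equilibria correspond to the solutions with $\mu\bar v>\sigma x$. On a given support, $v$ is proportional to $(\sigma^{-1}-W_{II})^{-1}\mathbf 1$. Hence, almost surely, each support carries at most one solution and no solution has $z_i=0$.

Let $V$ be the space of vectors supported on $I$ and orthogonal to $v$. A superscript $V$ denotes the projection of a vector, and a subscript the compression of a matrix. The derivative $Dv\,y=\beta(y_I-\mathbf 1_I\langle v,y\rangle/\bar v)$ has range $V$. The Jacobian of (3) is therefore
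$$\mathcal D(W)=|\det(1-(W-\gamma r)Dv)|=\beta^{|I|-1}\Big|\det\Big(\sigma^{-1}-W_V+\bar v^{-1}\mathbf 1^V\langle W^Tv,\cdot\rangle\Big)\Big|.\tag{4}$$

Define the planted law $\mathbb P_*$ by drawing $\xi$ standard Gaussian, and then $(B,G)$ conditioned on (3). Without conditioning, $Wv$ has covariance $1+\gamma vv^T/S$. The Kac–Rice formula [16], applied on each region of fixed support, gives for every $F\ge0$
$$\mathbb E\sum_{\xi\text{ solution}}F(\xi,B,G)=\mathbb E_*[\varpi\,\mathcal D(W)F],\tag{5}$$
$$\varpi=\frac1{\sqrt{1+\gamma}}\exp\Big\{S\Big[-\frac{\gamma r^2}2+\frac{\gamma(\langle v,\xi\rangle-r)^2}{2(1+\gamma)}\Big]\Big\}.$$

### 3.2. The determinants and the May bound

We use a theorem of Touboul [5, Theorem 6]. If $A'$ is a deterministic $n\times n$ matrix and $G'$ has independent $N(0,s^2)$ entries, then
$$\mathbb E\det(A'+G')^2=\int_0^\infty e^{-y}\det(A'^TA'+s^2y)\,dy.\tag{6}$$
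Moreover, for large $n$, $\log\det(A'+G')^2$ is within $Cn^{2/3}$ of the logarithm of (6) with probability at least $1-4/n$. This is uniform in $A'$ and hence, by scaling, in $s$.

The limiting spectral law ${\rm sc}_\phi$ of $B_V$ is a semicircle of variance $|\gamma|\phi$. It lies on the real axis if $\gamma\geq0$ and on the imaginary axis otherwise. Define
$$\Lambda(\phi)=\max_{t\ge0}\Big\{\frac\phi2\int\log\big(|\sigma^{-1}-\lambda|^2+\tau^2t\big)\,d{\rm sc}_\phi(\lambda)-\frac t2\Big\},$$
and let $\Lambda_0(\phi)$ be the value of the braces at $t=0$.

**Lemma 3.** *Let $D_\phi=\exp\{S(\phi\log\beta+\Lambda(\phi))\}$.*

*(a) Uniformly in $\|\xi\|\le C$, we have $\mathbb E_*[\mathcal D(W)^2\mid\xi]\le D_\phi^2e^{o(S)}$.*

*(b) Suppose that $\phi\geq c$, $\|B\|\le C$, and the spectral law of $B_V$ is within $o(1)$ of ${\rm sc}_\phi$. Given $(\xi,B)$, the same bound holds, and $\mathcal D(W)=D_\phi e^{o(S)}$ in probability.*

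*Proof.* The conditioning does not affect $B_V$ and $G_V$, which are independent of the rank-one term in (4). That term has polynomially bounded moments, since $\bar v\ge S^{-1/2}$. Apply (6) with $y=St$. For $t\ge t_0>0$, removing the rank-one term changes the integrand by a polynomial factor, by interlacing of singular values. The range $t<t_0$ is bounded by monotonicity of the determinant. Laplace's method and $t_0\downarrow0$ give (b).

For (a), note also that $\log\det(A_V^TA_V+\tau^2t)$ is a Lipschitz linear statistic of $B_V$ when $t\geq t_0$. Its fluctuations are subgaussian of order one, and its mean is given by Wigner's theorem. ∎

We now evaluate $\Lambda$. At $\zeta=b^{-1}+\gamma\phi b$ with $|\gamma|\phi|b|^2<1$, the semicircle has Stieltjes transform $b$ and logarithmic potential ${\rm Re}(-\log b+\gamma\phi b^2/2)$. Take $\zeta=\sigma^{-1}+i\tau\sqrt t$ if $\gamma\ge0$, and $\zeta=(\sigma^{-2}+\tau^2t)^{1/2}$ otherwise. The braces are concave in $t$ and stationary when $\phi|b|^2=1$. The maximizer is thus $t=\tau^2(\phi-\phi_{\rm May})_+$. So $\Lambda=\Lambda_0$ for $\phi\le\phi_{\rm May}$, and
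$$\Lambda(\phi)=\frac\phi2\log\phi-\frac\phi2+\frac1{2\sigma^2(1+\gamma)}\qquad(\phi\ge\phi_{\rm May}),\tag{7}$$
in agreement with [1].

For $\phi\le\frac12+c$, let $b=b(\phi)$ correspond to $\zeta=\sigma^{-1}$. Then
$$\Lambda_0=-\phi\log b+\frac{\gamma\phi^2b^2}2,\quad \Lambda_0'=-\log b,\quad \Lambda_0''=\frac{-\gamma b^2}{1-\gamma\phi b^2},\quad \int\frac{d{\rm sc}_\phi}{|\sigma^{-1}-\lambda|^2}=\frac{b^2}{1-|\gamma|\phi b^2}.\tag{8}$$
We have $\phi b^2\le1$ exactly when $\phi\le\phi_{\rm May}$, and $b(\phi_{\rm cav})=\beta$. Hence $\Delta=\Lambda-\Lambda_0$ satisfies
$$\Delta(\phi_{\rm cav})=\Sigma_{\rm cav},\qquad \Delta(\phi_{\rm May})=0,\qquad|\Delta'(\phi)|\le C|\phi-\phi_{\rm May}|.\tag{9}$$

### 3.3. Regular solutions

Near the transition, events that are unlikely under $\mathbb P_*$ contain no solutions. The following bound is proved in Appendix A.

**Proposition 4.** *For small $\epsilon$ and every set $\Omega$ of triples $(\xi,B,G)$,*
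$$\mathbb E\,\#\{\text{solutions in }\Omega\}\le e^{C\epsilon^2S+o(S)}\,\mathbb P_*(\Omega)^c+e^{-S}.$$

Equation (3) can be written as $Gv(\xi)=\Gamma_B(\xi)$, where
$$\tau\Gamma_B(\xi)=\xi+(\gamma r-B)v=x\mathbf 1+Av-f,\qquad|\det(\tau D\Gamma_B)|=\mathcal D(B).$$
The map $\Gamma_B$ need not be injective. Appendix B shows that it has a Lipschitz inverse on the set that matters.

**Proposition 5.** *For small $\epsilon$ there is a set of* regular *pairs $(\xi,B)$ with the following properties.*

*(i) $\mathbb P_*(\text{not regular})\le e^{-cS}$ for large $S$.*

*(ii) A regular pair has $\|B\|+\|A_V^{-1}\|\le C$, $\bar v\ge\frac12$, $\mu\bar v>\sigma x$ and $|\phi-\frac12|\le c$. The spectral law of $B_V$ is within $o(1)$ of ${\rm sc}_\phi$, and $\mathcal D(B)=\exp\{S(\phi\log\beta+\Lambda_0(\phi))+o(S)\}$.*

*(iii) Any two regular pairs satisfy $\|\xi-\xi'\|\le C\big(\|\Gamma_B(\xi)-\Gamma_{B'}(\xi')\|+\|B-B'\|\big)$.*

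The two propositions give, for small $\epsilon$,
$$\mathbb E\,\#\{\text{irregular solutions}\}\le e^{-cS}.\tag{10}$$
Every regular solution is an uninvadable equilibrium.

### 3.4. Reduction to independent couplings

Let $\mathcal R$ be the set of $(B,\Gamma_B(\xi))$ with $(\xi,B)$ regular. On $\mathcal R$, $\xi$ is a Lipschitz function of $(B,g)$.

**Lemma 6.** *If $g$ is standard Gaussian and independent of $B$, then $(B,g)\in\mathcal R$ w.h.p., and $\mathcal W_2(\nu_{\xi(B,g)},\nu_0)\to0$ in probability.*

*Proof.* By the area formula,
$$\mathbb E\,\#\{\xi:\Gamma_B(\xi)=g,\ (\xi,B)\in\Omega\}=\mathbb E_*[\varpi\,\mathcal D(B);\Omega].\tag{11}$$
Given $(\xi,B)$, the rows of $G\,Dv$ are independent and centred. Multilinearity and Jensen's inequality give $\mathcal D(B)\le\mathbb E_*[\mathcal D(W)\mid\xi,B]$. By (5) and (10), w.h.p. $g$ has no irregular preimage. It has some preimage by Brouwer's theorem, because $\tau\Gamma_B$ is the identity plus a bounded continuous map. This proves the first claim.

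Under $\mathbb P_*$ we have $\nu_\xi\to\nu_0$, so $\phi\to\phi_{\rm cav}$ and $\langle v,\xi\rangle\to r$. By (8) and Proposition 5, $\varpi\mathcal D(B)=e^{o(S)}$ in probability. So (11) shows that, for each $\eta>0$, the event $\{(B,g)\in\mathcal R,\ \mathcal W_2(\nu_\xi,\nu_0)\le\eta\}$ has probability $e^{-o(S)}$. On the other hand, a Lipschitz extension of $(B,g)\mapsto\mathcal W_2(\nu_\xi,\nu_0)$ deviates from its median by $t$ with probability at most $2e^{-cSt^2}$. The median must therefore tend to zero. ∎

From now on we fix a sequence of matrices $B$ for which Lemma 6 holds conditionally on $B$. It suffices to prove limiting statements along a further subsequence of any subsequence, so we pass to subsequences freely.

Extend $g\mapsto v(\xi(B,g))$ from the section $\mathcal R_B$ to $\mathbb R^S$ by Kirszbraun's theorem. Project it onto the convex set $\{v\ge0,\ \bar v\ge\frac12,\ \|v\|\le1\}$ and normalize. This yields a $C$-Lipschitz map with
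$$u\geq0,\qquad\|u\|=1,\qquad\langle u,\mathbf 1\rangle\ge\tfrac12 .$$
Regular solutions correspond to the points $g\in\mathcal R_B$ with $g=Gu(g)$.

Let $Q$ be the law under which $g$ is standard Gaussian and $G$ is conditioned on $Gu(g)=g$. Let $\mathbb P_q$ be the law, and $p_q$ the density, of two standard Gaussian vectors with entrywise correlation $q$. Put $J=\mathcal D(W)/\mathcal D(B)$ and $X=\langle u(g),u(g')\rangle$. After the change of variables $g=\Gamma_B(\xi)$, the one-point and two-point Kac–Rice formulas for regular solutions read
$$\mathbb E_G\sum_g\frac{F(g,G)}{J}=\mathbb E_Q[F;\mathcal R_B],\qquad \mathbb E_G\sum_{g\ne g'}\frac{F(g,g')}{JJ'}=\int_{\mathcal R_B^2}F\,p_X(g,g')\,dg\,dg'.\tag{12}$$
By Lemmas 3 and 6,
$$\mathbb E_Q[J^2\mid g]\le e^{2S\Delta(\phi)+o(S)}\ \text{ on }\mathcal R_B,\qquad S^{-1}\log J\to\Sigma_{\rm cav}\ \text{ in $Q$-probability}.\tag{13}$$

## 4. The second moment: obtaining high probability

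### 4.1. The two-replica integral

The next lemma is proved in Appendix C.

**Lemma 7.** *Let $u_1,u_2:\mathbb R^S\to\mathbb R_+^S$ be Lipschitz uniformly in $S$, with $\|u_i\|\le1$. Put $X=\langle u_1(g),u_2(g')\rangle$, suppose $\mathbb E_qX\to K(q)$, and fix $\eta>0$.*

*(a) For $\Omega\subset\{X\le1-\eta\}$,*
$$\int_\Omega p_X\le C_\eta\sqrt S\,\sup_q\mathbb P_q\big(\Omega,\ |X-q|\le S^{-1/2}\big)^{1/2}.$$

*(b) If $K(q)=q$ has no root in $[0,1-\eta]$, then $\int_{X\le1-\eta}p_X\to0$. If it has exactly one root $q_0$ there, interior and with $K'(q_0)<1$, the limit is $1/(1-K'(q_0))$.*

Let $T_\rho$ be the Ornstein–Uhlenbeck operator with correlation $\rho$, acting on functions of $g$ or of $G$. The Hermite expansion of $u$ gives
$$K_S(q):=\mathbb E\langle u,T_qu\rangle=\sum_ka_kq^k,\qquad a_k\ge0,\quad\sum_k a_k=1,\quad a_0\ge\tfrac14,\quad\sum_k ka_k\le C.$$
Along a subsequence, $K_S$ converges uniformly on $[-1,1]$ to a power series $K$ with the same properties.

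### 4.2. The weighted count and a smooth approximation

Call a regular solution *good* if $\|W\|\le C$ and
$$\mathcal W_2(\nu_\xi,\nu_0)\le\eta_S,\qquad|S^{-1}\log J-\Sigma_{\rm cav}|\le\eta_S.$$
Here $\eta_S\to0$ slowly enough that $Q(\text{good})\to1$. Put $Z=\sum_{\text{good}}1/J$. By (12), $\mathbb EZ\to1$.

**Proposition 8.** *For small $\epsilon>0$, $Z\ge1/S$ w.h.p.*

*Proof.* **Close pairs.** By (3), two good solutions with $X>1-\eta$ have $\|z-z'\|\le C\sqrt\eta$. Since $\nu_\xi$ is nearly Gaussian, their supports differ in at most $C\eta^{1/3}S$ places. A good solution thus has at most $e^{S\Sigma_{\rm cav}/2}$ such partners, including itself, if $\eta$ is small depending on $\ep{}$silon. Each has weight $e^{-S\Sigma_{\rm cav}+o(S)}$. Hence
$$\mathbb EZ^2\le o(1)+\int_{X\le1-\eta}p_X .$$

As $\mathbb EZ\to1$, Lemma 7 forces $K(q)=q$ to have a root $q_0\in(0,1)$. The function $K$ is convex, with $K(0)>0$ and $K(1)=1$. So this root is unique, $K'(q_0)<1$, and $K(q)<q$ on $(q_0,1)$. With $\ell=1/(1-K'(q_0))$, we obtain
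$$\mathbb EZ^2\le\ell+o(1).\tag{14}$$

**The approximation.** Let $u'\ge0$ be a Lipschitz map of constant norm $R$, with $R$ bounded away from $1$ and $\langle u',\mathbf 1\rangle$ bounded away from $0$. Define
$$Z_{u'}(G)=\int p^{(1-R^2)}\big(g-Gu'(g)\big)\,dg,$$
where $p^{(s)}$ is the centred Gaussian density of variance $s$. Gaussian convolution gives
$$\mathbb EZ_{u'}=1,\qquad T_\rho Z_{u'}=Z_{\rho u'}.$$
It also shows that $\mathbb EZ_{u'}^2$ and $\mathbb E_QZ_{u'}$ equal $\int p_X$ for the pairs $(u',u')$ and $(u,u')$, respectively. The limiting kernel of $(u',u')$ is convex, positive at $0$ and below $1$ at $1$. By Lemma 7, $Z_{u'}$ is bounded in $L^2$.

Fix $\theta\in(q_0,1)$ and set
$$R^2=\frac{K(\theta)}\theta<1,\qquad\tilde u=R\,\frac{T_{\sqrt\theta}u}{\|T_{\sqrt\theta}u\|},\qquad\tilde Z=Z_{\tilde u}.$$
By concentration, $\tilde u-\theta^{-1/2}T_{\sqrt\theta}u\to0$ in $L^2$. The kernels of $(\tilde u,\tilde u)$ and $(u,\tilde u)$ are therefore $K(\theta q)/\theta$ and $K(\sqrt\theta q)/\sqrt\theta$. Their fixed points are $q_0/\theta$ and $q_0/\sqrt\theta$, and both have slope $K'(q_0)$ there. Thus
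$$\mathbb E\tilde Z^2\to\ell,\qquad\mathbb E_Q\tilde Z\to\ell.\tag{15}$$

**The cross term.** Write $\tilde Z=T_\rho Y$, with $\rho=\sqrt R$ and $Y=Z_{\tilde u/\rho}$. Let $Q_b$ be the $G$-marginal of $Q$ restricted to the event that the planted point is not good. By (12),
$$\mathbb EZ\tilde Z=\mathbb E_Q\tilde Z-\mathbb E[Y\,T_\rho Q_b].$$
The density $T_\rho Q_b$ tends to zero in $L^1$. It is at most $Z_{\rho u}=T_{\sqrt\rho}Z_{\sqrt\rho\,u}$, which by hypercontractivity is bounded in $L^p$ for some $p>2$. So $T_\rho Q_b\to0$ in $L^2$, and $\mathbb EZ\tilde Z\to\ell$. Together with (14) and (15), this gives
$$\mathbb E(Z-\tilde Z)^2\to0 .$$

**The lower tail.** By the Paley–Zygmund inequality, $\mathbb P(Y\ge\frac12)$ is bounded below. If $G'$ is $\rho$-correlated with $G$, then
$$\mathbb P\big(\tilde Z(G)\le\lambda,\ Y(G')\ge\tfrac12\big)\le2\,\mathbb E[\tilde Z;\tilde Z\le\lambda]\le2\lambda.$$
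By Borell's reverse hypercontractivity [17], two events of probability at least $a>0$ have such a joint probability at least $c(a,\rho)>0$, in any dimension. Therefore $\limsup_S\mathbb P(\tilde Z\le\lambda)\to0$ as $\lambda\downarrow0$. The same holds for $Z$. ∎

## 5. The resulting complexity

### 5.1. The cavity point

Good solutions are uninvadable equilibria of diversity $\phi_{\rm cav}+o(1)$. By Proposition 8, w.h.p. there are at least $e^{S\Sigma_{\rm cav}-o(S)}$ of them.

Conversely, (10), (12) and the first part of (13), which holds for every $B$, give
$$\mathbb E\mathcal N_S(\eta)\le\exp\Big\{S\max_{|\phi-\phi_{\rm cav}|\le\eta}\Delta(\phi)+o(S)\Big\}.\tag{16}$$
Markov's inequality and (9) complete the proof of Theorem 1. ∎

### 5.2. The total quenched complexity

We show that, for small $\epsilon$, w.h.p. all solutions have $|\phi-\phi_{\rm cav}|\le3\delta\epsilon$. By (9) and (16), this gives $S^{-1}\log\mathcal N_S\le\Sigma_{\rm cav}+C\delta\epsilon^2$ w.h.p. With Theorem 1 and (2), the first part of Theorem 2 follows.

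**Step 1: all the ratios $J$ are moderate.** Gaussian concentration of $\|(\xi-x_*\pm t)_+\|$ controls $x-x_*$. Hoeffding's inequality then gives $\mathbb P_*(|\phi-\phi_{\rm cav}|\ge t)\le e^{-ct^2S}$ for large $S$. By Proposition 4, w.h.p. all solutions are regular and have $|\phi-\phi_{\rm cav}|\le C\epsilon$.

By (9), (12) and (13), the sum of $J$ over these solutions has mean at most $e^{C\epsilon^2S}$. So w.h.p.
$$J\le e^{C_1\epsilon^2S}\quad\text{for every solution.}\tag{17}$$

**Step 2: the kernel is nearly critical.** Project the identity $\tau\,dg=\mathbf 1\,dx+A\,dv-df$ onto $V$. This shows that, almost everywhere on $\mathcal R_B$, $Du$ differs from $\tau A_V^{-1}$ by a bounded matrix of rank one. By (8) and Lemma 6,
$$\bar k:=\sum_k ka_k=\frac1S\,\mathbb E\,{\rm tr}(Du^TDu)\longrightarrow\frac{(1-|\gamma|)\chi}{1-|\gamma|\chi}=1+O(\epsilon).$$
For $q\in[0,1]$ we have $q^k\ge1-k(1-q)+(k-1)_+(1-q)^2$. Summing against $a_k$,
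$$K_S(q)-q\ge(1-q)\big[a_0(1-q)-q(\bar k-1)\big].\tag{18}$$
Thus $K_S(q)-q\ge\eta^2/8$ on $[0,1-\eta]$ when $\epsilon\le c\eta$.

**Step 3: Lipschitz observables.** Let $\Psi$ be either $x(\xi)$ or $\int\psi\,d\nu_\xi$, for a fixed Lipschitz function $\psi$. Let $\Psi_*$ be its value at $\nu_0$. Extend $\Psi$ to a Lipschitz function of $g$. In this step, constants other than $C_1$ may depend on $\psi$.

Suppose some solution has $|\Psi-\Psi_*|>\delta\epsilon$, and pair it with each good solution. By (3), these pairs belong to
$$\Omega=\big\{|\Psi(g)-\Psi(g')|\ge\delta\epsilon/2,\ \ X\le1-c\delta^2\epsilon^2\big\}.$$
By (17) and Proposition 8, their total weight $\sum1/(JJ')$ is at least $S^{-1}e^{-C_1\epsilon^2S}$, outside an event of vanishing probability.

We bound the expected weight of $\Omega$ by (12) and Lemma 7(a).

- For $q\le1-\eta$, Step 2 and concentration of $X$ give $\mathbb P_q(|X-q|\le S^{-1/2})\le e^{-c\eta^4S}$.
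- For $q\ge1-\eta$, condition on $g+g'$. Then $\Psi(g)-\Psi(g')$ is an odd Lipschitz function of $g-g'$, whose entries have variance at most $2\eta$. So $\mathbb P_q(\Omega)\le2e^{-c\delta^2\epsilon^2S/\eta}$.

Choose $\eta$ small, and then $\epsilon$ small. The expected weight is then at most $e^{-2C_1\epsilon^2S}$. By Markov's inequality, w.h.p. every solution has $|\Psi-\Psi_*|\le\delta\epsilon$.

**Step 4: the diversity.** Let $\psi$ rise linearly from $0$ to $1$ on $[-s,s]$ and be constant on either side. Put $x_\pm=x_*\pm\delta\epsilon$. For small $\epsilon$, the functions $1_{(x_\pm,\infty)}-\psi$ are bounded by $1$ and have $\nu_0$-variance at most $s$.

By Bernstein's inequality, their empirical means deviate by $\delta\epsilon$ with $\mathbb P_*$-probability at most $4e^{-\delta^2\epsilon^2S/(3s)}$. If $s$ is small depending on $\delta$, Proposition 4 shows that w.h.p. no solution has such a deviation. Apply Step 3 to this $\psi$ and to $x$. Since $\nu_\xi(x_+,\infty)\le\phi\le\nu_\xi(x_-,\infty)$, we obtain $|\phi-\phi_{\rm cav}|\le3\delta\epsilon$. ∎

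### 5.3. Comparison with the annealed complexity

By (5) and Lemma 3, the exponent of the Kac–Rice weight is
$$\mathcal A=h(\phi)+\frac{\gamma(\langle v,\xi\rangle-r)^2}{2(1+\gamma)},\qquad h(\phi)=\phi\log\beta+\Lambda(\phi)-\frac{\gamma r^2}2.\tag{19}$$
We have $h(\phi_{\rm cav})=\Sigma_{\rm cav}$ and $h'(\phi_{\rm cav})=\frac12\log\chi\ge c\epsilon$. Also, $h$ is convex above $\phi_{\rm May}$.

Restrict (5) to $\nu_\xi$ close to $N(0,(1-s)^2)$, with $s>0$ small. This event has probability at least $e^{-Cs^2S}$. On it, $\phi\ge\phi_{\rm cav}+cs$, $\langle v,\xi\rangle-r=O(s)$ and $\mu\bar v>\sigma x$. Lemma 3(b) gives
$$\liminf_S S^{-1}\log\mathbb E\mathcal N_S\ge\Sigma_{\rm cav}+c\epsilon s-Cs^2.$$
Taking $s$ to be a small multiple of $\epsilon$ completes the proof of Theorem 2. ∎

## 6. Conclusions

For $|\gamma|<1$ and $\mu>0$, the cavity solution fixes both the number and the diversity of the equilibria to leading order at the transition. The exponent is $2$, and reciprocity enters through the factor $1-\gamma^2$. By (2) and Theorem 2, w.h.p. every uninvadable equilibrium lies above the May bound when $\epsilon$ is small.

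At $\gamma=0$ the law reads $(\sigma-\sigma_c)^2/16$. The coefficient $0.037$ fitted in [1] is therefore not the limiting one.

Inequality (18) shows that the overlap $q_0$ tends to the self-overlap at the transition. The replica argument of [1] evaluates there an expression that has their difference in its denominators, which may explain its different conclusion.

Our results are restricted to a neighbourhood of $\sigma_c$ that depends on $\gamma$ and $\mu$. We have not shown that $S^{-1}\log\mathcal N_S$ converges at fixed $\epsilon$; the upper and lower bounds agree to order $\epsilon^2$. The symmetric case $\gamma=1$, where our amplitude vanishes, remains open.

## Appendix A. The annealed bound: proof of Proposition 4

The quantities $x,\phi,\bar v$ and $\mathcal A$ depend only on $\nu_\xi$, and they make sense for any law $\nu$ with finite variance. Let $H$ be the relative entropy of $\nu$ with respect to $\nu_0$. Put
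$$t=\phi-\tfrac12,\qquad M=x\bar v=\langle v,\xi\rangle-\beta^{-1}.$$
We use Talagrand's inequality $\mathcal W_2^2\le2H$, valid for the Gaussian and the half-Gaussian reference laws [18].

### A.1. The action at the transition

**Lemma 9.** *At $\epsilon=0$, we have $t^2+M^2\le CH$ and $\mathcal A\le(1-c)H$.*

*Proof.* Here $\beta=\sqrt2=1/r$. Couple $\xi\sim\nu$ optimally with $\xi^0\sim\nu_0$. Since $\langle v,\xi^0\rangle\le\|\xi^0_+\|=\beta^{-1}$, we get $M\le\mathcal W_2$.

Also $|\sqrt{w_2(x)}-\beta^{-1}|\le\mathcal W_2$. This gives $|w_0(x)-\frac12|\le C\mathcal W_2$, and $|x|\le C\mathcal W_2$ when $x\le0$. With Pinsker's inequality, the first claim follows.

Let $\bar h=\frac\phi2\log2\phi-\frac\phi2+\frac14$, so that $0\le\bar h\le Ct^2$. For $\phi\ge\frac12$ we have $h=\bar h\le t^2/2$. For $\phi\le\frac12$, comparing second derivatives with (8) gives
$$h\le\vartheta\bar h,\qquad\vartheta=\frac{2\gamma_-}{1+\gamma_-}<1 .$$
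The second term of $\mathcal A$ is at most $M^2/4$, and it is nonpositive if $\gamma\le0$.

*Case $x\ge0$.* Now $M^2/4\le H/2$. If $\phi\ge\frac12$, Pinsker's inequality gives $H\ge2t^2\ge4h$. If $\phi\le\frac12$ and $\gamma\ge0$, then $h\le0$. In the remaining case, use the test function
$$U=\tfrac12\big[(1-2\phi)(\xi-x)^2+\log2\phi\big]1_{\xi>x}.$$
It satisfies $\int U\,d\nu=\bar h$, and
$$\int e^U d\nu_0=1-w_0(x)+\int_0^\infty e^{-xy/\sqrt{2\phi}-x^2/2}\,d\nu_0(y)\le1 .$$
Hence $H\ge\bar h$ and $\mathcal A\le\vartheta H$.

*Case $x=-y\le0$.* Conditionally on $\xi>x$, the variable $\sqrt{2\phi}\,(\xi-x)$ has second moment $1$. Let $a$ be its mean and $H_+$ its entropy relative to the half-Gaussian law, whose mean is $a_*=\sqrt{2/\pi}$. Splitting $H$ at $x$ gives
$$H-\bar h\ge\phi\log2\phi+(1-\phi)\log\frac{1-\phi}{w_0(y)}+\phi H_+-ya\sqrt{\phi/2}+\frac{\phi y^2}2 .$$
We use four bounds.

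- $\phi\log2\phi+(1-\phi)\log2(1-\phi)\ge2t^2+\frac43t^4$.
- $-\log2w_0(y)\ge a_*y+y^2/\pi$, because the Gaussian hazard rate is convex.
- $2H_+\ge(a-a_*)^2+\big(\sqrt{1-a^2}-\sqrt{1-a_*^2}\big)^2\ge(a-a_*)_+^2/(1-a_*^2)$, by Talagrand's inequality.
- $M^2\le\phi y^2$ and $\sqrt{\phi/2}\le(1+t)/2$.

Minimizing over $a$, we find
$$H-\bar h-\frac{M^2}4\ge\Big(2+\frac43t^2\Big)t^2-\frac32a_*ty+\Big[\frac1\pi-\frac18-\Big(\frac1\pi-\frac14\Big)t\Big]y^2 .$$
For $t\le0$ the cross term is nonnegative. For $0\le t\le\frac12$, the product of the two diagonal coefficients is at least
$$0.386-0.138\,t+0.21\,t^2>0.363>\frac9{8\pi}=\Big(\frac34a_*\Big)^2 .$$
So the right side is at least $c(t^2+y^2)\ge c'(\bar h+M^2/4)$, which proves the claim. ∎

### A.2. Moving away from the transition

Given $\nu$, let $\nu'$ be its image under multiplication by $\beta/\sqrt2=1+O(\epsilon)$. Use a superscript $c$ for the quantities of $\nu'$ computed at $\epsilon=0$. The diversity is unchanged, and
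$$\langle v,\xi\rangle-r=(1+O(\epsilon))M^c+O(\epsilon).$$
By (7) and (8), $h(\frac12)=O(\epsilon^2)$ and $|h'-(h^c)'|\le C\epsilon$. Thus $h\le h^c+C\epsilon|t|+C\epsilon^2$. The scaling rule for entropy gives
$$H\ge H^c-C\epsilon(\sqrt{H^c}+H^c)-C\epsilon^2 .$$
By Lemma 9, for some fixed $\alpha\in(0,1]$ and small $\epsilon$,
$$(1+\alpha)\mathcal A-H\le-cH^c+C\epsilon\sqrt{H^c}+C\epsilon^2\le C\epsilon^2.\tag{20}$$

### A.3. From the action to the count

There are at most $2^S$ solutions. For large $C$, the event $\|W\|>C$ thus contributes at most $e^{-S}$ to their mean number. We may therefore assume $\|\xi\|\le C$. Then $\mathcal A$ is bounded and $|x|\le C\sqrt S$.

Cover the possible laws $\nu_\xi$ by polynomially many sets. Each set is specified by an interval $[x_1,x_2]$ of length $S^{-2}$, an integer $k$, an interval of length $S^{-2}$ containing $\int(\xi-x_1)_+d\nu$, and the constraints
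$$\int(\xi-x_2)_+^2d\nu\le\beta^{-2}\le\int(\xi-x_1)_+^2d\nu,\qquad\nu(x_2,\infty)\le\frac kS\le\nu(x_1,\infty).$$
These constraints are linear in $\nu$. By Csiszár's bound [19], such a set has Gaussian probability at most $e^{-S\inf H}$.

A law of bounded entropy gives mass $O(1/\log S)$ to $(x_1,x_2]$. Its action is then within $o(1)$ of that of the vectors $\xi$ in the same set with $|I|=k$. Hence (20) gives
$$\mathbb E_*\big[e^{(1+\alpha)S\mathcal A};\|\xi\|\le C\big]\le e^{C\epsilon^2S+o(S)}.$$

By (5), Lemma 3(a) and the Cauchy–Schwarz inequality, the remaining count is at most
$$e^{o(S)}\,\mathbb E_*\big[e^{S\mathcal A}\,\mathbb P_*(\Omega\mid\xi)^{1/2};\|\xi\|\le C\big].$$
Hölder's inequality proves Proposition 4, with exponent $\alpha/(1+\alpha)$. ∎

## Appendix B. Regular pairs: proof of Proposition 5

Put $c_1=\frac12(\sigma_c^{-1}-\sqrt{2\gamma_+})$, which is positive. Choose small constants $\eta_0\gg\eta_1\gg\eta_2$, in this order. Call $(\xi,B)$ regular if the following hold.

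**(R1)** $\|B\|\le4$, $\bar v\ge\frac12$, $|x|\le\eta_2$ and $|\phi-\frac12|\le\eta_2$. At most $\eta_1S/2$ indices have $|z_i|\le\eta_1/2$.

**(R2)** The spectral law of $B_V$ is within a slowly vanishing bounded-Lipschitz distance of ${\rm sc}_\phi$.

**(R3)** $\langle d,Ad\rangle+2\langle f,d\rangle\ge c_1\|d\|^2$ whenever $d\ge-v$ and $\|d\|\le2$. In particular, $\|A_V^{-1}\|\le1/c_1$.

**(R4)** The vector $\omega=v+(A_V^T)^{-1}(B^Tv)^V$ has $\langle\omega,\mathbf 1\rangle\ge\frac12$. For every set $T$ of at most $\eta_1S$ indices,
$$\|\omega_T\|+\|(A^T\omega)_{T\setminus I}\|\le\eta_0 .$$

By (4), $\mathcal D(B)=\beta^{|I|-1}|\det A_V|\,\langle\omega,\mathbf 1\rangle/\bar v$. Taking $\eta_2<\mu/(2\sigma)$, we obtain (ii).

### B.1. The Lipschitz inverse

Take two regular pairs, and put
$$D=\|\Gamma_B(\xi)-\Gamma_{B'}(\xi')\|+\|B-B'\|,\qquad d=v'-v,\qquad s=x'-x .$$
The vector $e=s\mathbf 1+Ad-(f'-f)$ has $\|e\|\le D$. By complementarity,
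$$\langle d,e-s\mathbf 1\rangle=\langle d,Ad\rangle+\langle f,v'\rangle+\langle f',v\rangle .$$
Averaging (R3) at the two points bounds the right side below by $c_1\|d\|^2-D\|d\|$. Therefore
$$\|d\|+\|f'-f\|\le C(D+|s|).$$

It remains to show $|s|\le CD$. This is immediate if $D\ge\eta_2$. Otherwise $\|z-z'\|\le C\eta_2$, and by (R1) the supports differ on a set $T$ of at most $\eta_1S$ indices.

By construction $(A^T\omega)^V=0$, so on $I$ the vector $A^T\omega$ is a bounded multiple of $v$. Also $\langle v,d\rangle=-\|d\|^2/2$. Outside $I$, $d$ is supported on $T$; inside $I$, so is $f'-f$. Taking the inner product of $e$ with $\omega$ gives
$$\tfrac12|s|\le CD+C(\eta_0+\eta_2)(D+|s|).$$
The constants here do not depend on the $\eta_j$, so (iii) follows.

### B.2. The planted matrix

In the rest of this appendix, statements hold with $\mathbb P_*$-probability at least $1-e^{-cS}$. "Small" means below any prescribed constant once $\epsilon$ is small.

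The compression of $B$ to $v^\perp$ is unconditioned. With an independent standard Gaussian vector $n$, Gaussian regression gives
$$(B^Tv)^\perp=y^\perp,\qquad y=\gamma\xi+\tau\sqrt{|\gamma|}\,n,$$
where $\perp$ denotes projection onto $v^\perp$. If $\gamma\le0$, then $\langle v,Bv\rangle=0$. If $\gamma>0$, this entry has conditional mean $\frac{2\gamma}{1+\gamma}(\langle v,\xi\rangle+\gamma r)$ and variance $O(1/S)$. In that case $\langle v,Bv\rangle-2\langle v,y\rangle$ is small.

Since $\bar v$ is close to $\pi^{-1/2}>\frac12$, (R1) follows from Gaussian concentration. Condition (R2) follows from concentration of the spectral law at speed $S^2$.

### B.3. The growth condition

For $\gamma\le0$, (R3) is immediate, since $\langle d,Bd\rangle=0$ and $\langle f,d\rangle\ge0$. For $\gamma>0$, we must bound
$$\langle e,Be\rangle-\frac2t\langle f,e\rangle\qquad\text{over }0<t\le2,\quad\|e\|=1,\quad e\ge-v/t .$$
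Put $a=\langle e,v\rangle$. Up to a small error, $\langle e,Be\rangle=2a\langle e,y\rangle+\langle e^\perp,Be^\perp\rangle$.

The last process has smaller increments than $2\sqrt\gamma\,\|e^\perp\|\langle n',e^\perp\rangle$, where $n'$ is a further standard Gaussian vector. By the Sudakov–Fernique inequality and concentration, it suffices to bound the expected supremum over $n'$ of
$$2\langle e,y_a-f/t\rangle,\qquad y_a=ay+\sqrt{\gamma(1-a^2)}\,n'.$$

Let $\beta'=\sqrt{2/\gamma}$, which exceeds $\beta$ for small $\epsilon$. Add $(1-\|e\|^2)/\beta'=0$ and maximize coordinate by coordinate. This gives the bound
$$\frac1{\beta'}+\beta'\big\langle\mathbf 1,\Theta(z/t,y_a)\big\rangle,\qquad
\Theta(s,y)=\begin{cases}y^2-(y+s)_-^2,&s>0,\\ (y+s)_+^2,&s\le0.\end{cases}$$
We have $0\le\Theta\le y^2$ and $\Theta(s,y)+\Theta(-s,-y)=y^2$.

The empirical law of $(z,y,n')$ is $\mathcal W_2$-close to a centred Gaussian law, under which $y_a$ has variance $\gamma$. The functions $\Theta(z/t,y_a)$ are equicontinuous on compact subsets of $\{z\ne0\}$. By symmetry, their empirical means are uniformly close to $\gamma/2$. Up to a small error, the bound is thus
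$$\frac1{\beta'}+\frac{\beta'\gamma}2=\sqrt{2\gamma}=\sigma_c^{-1}-2c_1 .$$
This proves (R3).

### B.4. The test vector

Since $\xi^V=x\mathbf 1^V$, the vector $\omega-v$ equals $\tau\sqrt{|\gamma|}(A_V^T)^{-1}n^V$ up to an error $O(|x|)$. This main term is rotation invariant in $V$ and has bounded norm. Its inner product with $\mathbf 1$ is therefore small.

Outside $I$, we have $A^T\omega=-y-B^T(\omega-v)$. Given $\omega$, the last term has independent Gaussian entries of bounded variance. Finally, the mass of a Gaussian vector on any $\eta_1S$ coordinates tends to zero with $\eta_1$. These facts give (R4), and hence (i). ∎

## Appendix C. The two-replica integral: proof of Lemma 7

Constants here may depend on $\eta$, on $K$ and on the Lipschitz bounds. For $0<a\le1$,
$$\int_\Omega p_X=\frac{\sqrt S}{2a}\int dq\;\mathbb E_q\Big[\frac{p_X}{p_q};\ \Omega,\ |X-q|\le\frac a{\sqrt S}\Big].\tag{21}$$
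The logarithm of $p_{q'}/p_q$ consists of a deterministic term $O(S|q'-q|^2)$ and of centred chi-square variables with coefficients $O(|q'-q|)$. Hence
$$\mathbb E_q\sup_{|q'-q|\le a/\sqrt S}|p_{q'}/p_q-1|^2\le Ca^2.\tag{22}$$
The Cauchy–Schwarz inequality with $a=1$ proves (a).

The functions $K_S(q)=\mathbb E_qX$ are power series bounded by $1$ in the unit disc. They therefore converge locally uniformly, with their derivatives. Moreover $\sqrt S(X-K_S(q))$ is uniformly subgaussian. This settles the case with no root.

Otherwise, let $q_S\to q_0$ be the root of $K_S(q)=q$. We claim that the law of $\sqrt S(X-K_S(q))$ is asymptotically the same for all $q=q_S+O(S^{-1/2})$.

Take two such values $q'\le q$. Let $g,y,y'$ be a Gaussian Markov chain with successive correlations $q$ and $\rho=q'/q$. Put $\psi_q=\langle T_qu_1,u_2\rangle$. With errors $O(S^{-3/4})$ in $L^2$,
$$\langle u_1(g),u_2(y')-u_2(y)\rangle\approx\langle T_qu_1(y),u_2(y')\rangle-\psi_q(y)\approx\psi_{q'}(y')-\psi_q(y)\approx(\psi_{q'}-\psi_q)(y').$$
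The first two steps use the Poincaré inequality, conditionally on $(y,y')$ and on $y'$ respectively. The third uses $\mathbb E(\psi(y)-\psi(y'))^2\le2(1-\rho)\,\mathbb E|\nabla\psi|^2$.

The $L^2$-valued function $F(q)=\psi_q-\mathbb E\psi_q$ has $\|F\|_2\le CS^{-1/2}$ by the Poincaré inequality. It has $\|F''\|_2\le C$ by the Hermite expansion. Taylor's formula with step $S^{-1/4}$ gives $\|F'\|_2\le CS^{-1/4}$. So $\|F(q')-F(q)\|_2=O(S^{-3/4})$, which proves the claim.

Let $\Xi$ have the common subsequential limit law. Put $\lambda=K'(q_0)$ and $q=q_S+s/\sqrt S$. The probabilities in (21) are at most $Ce^{-cs^2}$. With $p_X/p_q$ replaced by $1$, the integral therefore converges to
$$\frac1{2a}\int\mathbb P\big(|\Xi-(1-\lambda)s|\le a\big)\,ds=\frac1{1-\lambda}.$$
By (22), the error is asymptotically at most $C\int\mathbb P(|\Xi-(1-\lambda)s|\le a)^{1/2}ds$. This tends to zero as $a\downarrow0$, by dominated convergence. ∎
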